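\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{BE}{Theorem (Berry--Esseen)}
\theoremstyle{remark}
\newtheorem*{remark}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\numberwithin{equation}{section}

\title{\bf A short proof of the invariance principle\\
for randomly projected inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,Z\in\R^n$ and $S\in\R^{m\times n}$ be independent, each with
standardized i.i.d.\ entries. The invariance principle of Duan, Popescu and
Zhou says that, under moment assumptions,
\[
\sup_t\left|\p\Big(\frac{X^TS^TSZ}{\sqrt{m^2n+mn^2}}<t\Big)
-\p\Big(\frac{X^TZ}{\sqrt n}<t\Big)\right|
=O\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big),
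\]
and that both laws are this close to the standard normal. We prove it from the
Berry--Esseen theorem for i.i.d.\ sums, applied first over the $m$ rows of $S$
and then over the $n$ coordinates. The proof needs no limit theorem for
dependent variables, and it uses six moments of the entries of $S$ instead of
eight.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} random projection; inner product;
invariance principle; Berry--Esseen theorem}

\section{Introduction}

A standard way to compress high dimensional data is to multiply it by a random
matrix. The Johnson--Lindenstrauss lemma \cite{JL} explains why this works:
after a suitable random map into $\R^m$, the inner product of two fixed unit
vectors typically moves by $O(1/\sqrt m)$. When the data are random too, one
can ask whether the \emph{law} of the inner product survives. We measure this
in the Kolmogorov distance
\[
d(U,V)=\sup_t|\p(U<t)-\p(V<t)|.
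\]
Throughout, $G$ is a standard normal variable with distribution function
$\Phi$.

Duan, Popescu and Zhou \cite{DPZ} gave a positive answer for independent
vectors $X,Z$ with i.i.d.\ entries. This note gives a short proof of their
result, in two steps.
\begin{enumerate}
\item Given $X$ and $Z$, the projection error $X^TS^TSZ-mX^TZ$ is a sum of $m$
centered i.i.d.\ terms, one for each row of $S$. We replace it by
$\sqrt{mn}\,X^T\Gamma$, where $\Gamma$ is an independent standard Gaussian
vector.
\item The result, $X^T(mZ+\sqrt{mn}\,\Gamma)$, is a sum of $n$ centered
i.i.d.\ terms, one for each coordinate. Its variance is exactly $m^2n+mn^2$.
\end{enumerate}

Section~\ref{sec:main} contains the statements, and Section~\ref{sec:proof}
contains the whole proof of the invariance principle.
Section~\ref{sec:product}, which that proof does not use, treats the
product-CLT from which it was originally derived.

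\subsection{Brief review of earlier work}

The argument in \cite{DPZ}, the only earlier one we know, regards $X^TS^TSZ$ as
a sum $\sum_kx_kY_k$ with dependent weights $Y=S^TSZ$. It has two parts. One is
a rate of convergence for such sums, by Gaussian smoothing and Lindeberg
swapping. The other is a quantitative law of large numbers for $\sum_kY_k^2$,
by a case analysis of eight-index sums \cite[Lemma~11]{DPZ}. Both parts
disappear here. The only limit theorem in our proof is the following classical
one \cite{Berry,Esseen}, which \cite{DPZ} also uses.

\begin{BE}
Let $\eta_1,\dots,\eta_N$ be independent and centered, with
$v=\sum_i\E\eta_i^2>0$ and $L=\sum_i\E|\eta_i|^3<\infty$. Then
\begin{equation}\label{eq:BE}
d\Big(\sum_i\eta_i,\ \sqrt v\,G\Big)\le v^{-3/2}L .
\end{equation}
\end{BE}

That the constant may be taken to be $1$ follows from \cite{vanBeek}; this
affects only our numerical constants. The invariance principle needs only the
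i.i.d.\ case of \eqref{eq:BE}.

The separate ingredients of our proof are known. For \emph{fixed} vectors,
summing over rows is the usual way to study a projected inner product. See Li,
Hastie and Church \cite{LHC}, where the variance formula \eqref{eq:var} appears
for sparse matrices, and Tadi\'c, Becker and Neville \cite{TBN} for Gaussian
matrices. Approximating first a conditionally centered sum and then its
conditional mean is also a standard device; see for instance Jirak
\cite{Jirak}. What we add is the intermediate variable
$X^T(mZ+\sqrt{mn}\,\Gamma)$, which merges the conditional mean and the
conditional noise into one i.i.d.\ sum.

\section{Main theorems}\label{sec:main}

\begin{theorem}[Invariance principle]\label{thm:main}
Let $X=(x_k)\in\R^n$, $Z=(z_k)\in\R^n$ and $S=(S_{i,k})\in\R^{m\times n}$ be
independent, each with i.i.d.\ entries of mean $0$ and variance $1$. Suppose
that
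\[
\E|x_1|^3\le K,\qquad \E z_1^4\le K,\qquad \E S_{1,1}^6\le K .
\]
Then for all $m,n\ge1$,
\begin{align}
d\Big(\frac{X^TS^TSZ}{\sqrt{m^2n+mn^2}},\ G\Big)
&\le 1000K^2\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big),\label{eq:normal}\\
d\Big(\frac{X^TS^TSZ}{\sqrt{m^2n+mn^2}},\ \frac{X^TZ}{\sqrt n}\Big)
&\le 1000K^2\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big).\label{eq:invariance}
\end{align}
\end{theorem}

\begin{remark}
This contains \cite[Theorem~5]{DPZ}, which assumes a bound on $\E S_{1,1}^8$ in
place of $\E S_{1,1}^6$. Letting $m,n\to\infty$ in any manner gives the central
limit theorem \cite[Theorem~4]{DPZ}. We have not tried to optimize the
constant.
\end{remark}

For completeness we also record the product-CLT.

\begin{theorem}[Product-CLT]\label{thm:product}
Let the sequences $\{X_k\}$ and $\{Y_k\}$ be independent of each other, with
$\E|X_k|^3\le A$ and $\E|Y_k|^3\le A$. Suppose that
$\E[X_k|\mathcal F_{k-1}]=0$ and $\E[X_k^2|\mathcal F_{k-1}]=1$, where
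$\mathcal F_k=\sigma(X_1,\dots,X_k)$. Put
\[
P_n=\frac1{\sqrt n}\sum_{k=1}^nX_kY_k,\qquad V_n=\frac1n\sum_{k=1}^nY_k^2 .
\]
\begin{enumerate}
\item[(a)] If $V_n\to1$ in probability, then $P_n\to G$ in distribution.
\item[(b)] If the $X_k$ are independent, then
$d(P_n,G)\le 3A^2/\sqrt n+6\,\E\big[1\wedge|\sqrt{V_n}-1|\big]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is \cite[Theorem~2]{DPZ}. The rate in (b) is asserted in
\cite[Theorem~3]{DPZ} without independence of the $X_k$. Known examples rule
out such an extension of (b); see Section~\ref{sec:martingale}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use two elementary lemmas, proved in Section~\ref{sec:lemmas}. The first
restates \eqref{eq:BE} for a variance that need not equal $1$. The second gives
the moments of the contribution of one row. Note that $K\ge1$, and that
$\E|z_1|^3\le K$ and $\kappa:=\E S_{1,1}^4\in[1,K]$ by Jensen's inequality.

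\begin{lemma}\label{lem:BE}
Let $\eta_1,\dots,\eta_N$ be independent and centered, with
$v=\sum_i\E\eta_i^2\ge0$ and $L=\sum_i\E|\eta_i|^3<\infty$. Then
$d(\sum_i\eta_i,G)\le3L+2|v-1|$.
\end{lemma}

\begin{lemma}\label{lem:row}
Let $R^T$ be a row of $S$, and fix $\theta,z\in\R^n$ with $\|\theta\|=1$. Then
$\xi=(R^T\theta)(R^Tz)-\theta^Tz$ is centered, $\E|\xi|^3\le328K\|z\|^3$, and
\begin{equation}\label{eq:var}
\E\xi^2=\|z\|^2+(\theta^Tz)^2+(\kappa-3)\sum_k\theta_k^2z_k^2 .
\end{equation}
\end{lemma}

\subsection{A proof based on two i.i.d.\ sums}

Let $R_1^T,\dots,R_m^T$ be the rows of $S$, and let $\Gamma=(g_k)$ be a
standard Gaussian vector in $\R^n$, independent of $(X,Z,S)$. Write
$X=\|X\|\theta$ with $\|\theta\|=1$, taking $\theta=e_1$ if $X=0$, and put
\[
\eta_i=\frac{(R_i^T\theta)(R_i^TZ)-\theta^TZ}{\sqrt{mn}} .
\]
We compare
\begin{alignat*}{2}
T&:=X^TS^TSZ&&=mX^TZ+\sqrt{mn}\,\|X\|\sum_{i=1}^m\eta_i,\\
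T'&:=X^T(mZ+\sqrt{mn}\,\Gamma)&&=mX^TZ+\sqrt{mn}\,\|X\|\;\theta^T\Gamma .
\end{alignat*}

\paragraph{Step 1: the sum over rows.}
Condition on $(X,Z)$. Then the $\eta_i$ are i.i.d.\ and centered,
$\theta^T\Gamma$ is standard normal, and $T,T'$ are the images of
$\sum_i\eta_i$ and $\theta^T\Gamma$ under the same nondecreasing affine map.
Applying Lemma~\ref{lem:BE} and averaging over $(X,Z)$, we get
\[
d(T,T')\le3\,\E L+2\,\E|v-1|,
\]
where, by Lemma~\ref{lem:row},
\[
L\le\frac{328K}{\sqrt m}\Big(\frac{\|Z\|^2}n\Big)^{3/2},\qquad
v=\frac{\|Z\|^2}n+\frac{(\theta^TZ)^2+(\kappa-3)\sum_k\theta_k^2z_k^2}{n}.
\]
By convexity, $\E(\|Z\|^2/n)^{3/2}\le\E|z_1|^3\le K$. The variable $\|Z\|^2/n$
has mean $1$ and variance at most $K/n$. Since $\theta$ is a unit vector
independent of $Z$, the nonnegative variables $(\theta^TZ)^2$ and
$\sum_k\theta_k^2z_k^2$ both have mean $1$. Hence
\[
\E|v-1|\le\sqrt{\frac Kn}+\frac{1+|\kappa-3|}n\le\frac{4K}{\sqrt n},
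\]
and so
\begin{equation}\label{eq:step1}
d(T,T')\le\frac{984K^2}{\sqrt m}+\frac{8K}{\sqrt n}.
\end{equation}

\paragraph{Step 2: the sum over coordinates.}
We have
\[
\frac{T'}{\sqrt{m^2n+mn^2}}=\frac1{\sqrt n}\sum_{k=1}^n
x_k\Big(\sqrt{\tfrac m{m+n}}\,z_k+\sqrt{\tfrac n{m+n}}\,g_k\Big).
\]
The summands are i.i.d.\ with mean $0$, variance $1$, and third absolute moment
at most $4\,\E|x_1|^3\,(\E|z_1|^3+\E|G|^3)\le4K(K+2)\le12K^2$. By
\eqref{eq:BE},
\begin{equation}\label{eq:step2}
d\Big(\frac{T'}{\sqrt{m^2n+mn^2}},\ G\Big)\le\frac{12K^2}{\sqrt n}.
\end{equation}

The distance $d$ is unchanged when both arguments are divided by the same
positive number. Adding \eqref{eq:step1} and \eqref{eq:step2} therefore bounds
the left side of \eqref{eq:normal} by $984K^2/\sqrt m+20K^2/\sqrt n$. Finally,
\eqref{eq:BE} gives $d(X^TZ/\sqrt n,G)\le K^2/\sqrt n$, and
\eqref{eq:invariance} follows by the triangle inequality. \qed

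\subsection{Proof of Lemma~\ref{lem:BE} and Lemma~\ref{lem:row}}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:BE}]
If $v\le1/2$, the claimed bound is at least $1$. If $v>1/2$, then
\eqref{eq:BE} gives $d(\sum_i\eta_i,\sqrt v\,G)\le3L$. Also
$d(\sqrt v\,G,G)\le|v-1|$, because for $u\ge1/2$ and $y=t/\sqrt u$ we have
$|\partial_u\Phi(t/\sqrt u)|=|y|\Phi'(y)/(2u)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
Write $R=(s_k)$. Since $\E RR^T=I$, we have $\E\xi=0$. Next,
\[
\E s_as_bs_cs_e=\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}
+\delta_{ae}\delta_{bc}+(\kappa-3)\mathbf 1_{\{a=b=c=e\}} .
\]
Multiplying by $\theta_a\theta_bz_cz_e$, summing, and subtracting
$(\theta^Tz)^2$ gives \eqref{eq:var}.

For the third moment, let $u$ be a unit vector. Expand $\E(R^Tu)^6$ and group
the terms according to which of the six indices coincide. A partition with a
singleton contributes $0$. A partition with block sizes $b_1,\dots,b_r\ge2$
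contributes at most
\[
\prod_{j=1}^r\Big(\E|s_1|^{b_j}\sum_k|u_k|^{b_j}\Big)
\le\prod_{j=1}^rK^{b_j/6}=K .
\]
There are $1+15+10+15=41$ such partitions, of types $6$, $4+2$, $3+3$ and
$2+2+2$. Thus $\E(R^Tu)^6\le41K$, and Cauchy--Schwarz gives
$\E|(R^T\theta)(R^Tz)|^3\le41K\|z\|^3$. Centering at most doubles the $L^3$
norm, so $\E|\xi|^3\le8\cdot41K\|z\|^3$.
\end{proof}

\subsection{Discussion on the assumptions}

The natural normal approximation in Step 1 would replace $\|X\|\,\|Z\|$ by $n$.
We replace only $\|Z\|$ by $\sqrt n$, which is where $\E z_1^4$ enters. The
same variance estimate is not available for $\|X\|^2$, since $x_1$ has only
three moments. Writing $\|X\|G$ as $X^T\Gamma$ makes it unnecessary: the
fluctuation of $\|X\|$, and its dependence on $X^TZ$, stay inside the i.i.d.\
sum of Step 2. The sixth moment of $S_{1,1}$ is needed only to bound $L$. We do
not address whether it can be lowered, or whether the term $1/\sqrt m$ is
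optimal.

\section{Proof of Theorem~\ref{thm:product}}\label{sec:product}

\begin{proof}
(a) This is the Lindeberg argument of \cite{DPZ}, written with characteristic
functions. Fix reals $w_1,\dots,w_n$ and let
$\varphi_k=\E\exp(i\sum_{j\le k}w_jX_j)$. Given $\mathcal F_{k-1}$, the first
two moments of $X_k$ are those of $G$. The inequality
$|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ therefore gives
\[
|\varphi_k-e^{-w_k^2/2}\varphi_{k-1}|\le\frac{A+2}6|w_k|^3 .
\]
Iterating, $|\varphi_n-e^{-\sum_kw_k^2/2}|\le\frac{A+2}6\sum_k|w_k|^3$. Apply
this conditionally on $\{Y_k\}$, with $w_k=tY_k/\sqrt n$, and average:
\[
\big|\E e^{itP_n}-\E e^{-t^2V_n/2}\big|\le\frac{A(A+2)|t|^3}{6\sqrt n}.
\]
By bounded convergence $\E e^{-t^2V_n/2}\to e^{-t^2/2}$, and L\'evy's
continuity theorem applies.

(b) Apply Lemma~\ref{lem:BE} conditionally on $\{Y_k\}$, with
$\eta_k=X_kY_k/\sqrt n$. Since $d\le1$, averaging gives
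$d(P_n,G)\le3A^2/\sqrt n+\E[1\wedge2|V_n-1|]$. It remains to note that
$|V_n-1|\le3|\sqrt{V_n}-1|$ whenever $|\sqrt{V_n}-1|\le1$.
\end{proof}

\subsection{Discussion on the martingale case}\label{sec:martingale}

Independence cannot be dropped from part (b), as examples going back to
Bolthausen \cite[Section~6, Example~1]{Bolthausen} show. An explicit version is
due to Dedecker, Merlev\`ede and Rio \cite[Proposition~3.1, $p=3$]{DMR}. For
every $n\ge20$ there are martingale differences $X_1,\dots,X_n$, with
conditional variances $1$ and $\E|X_k|^3\le\E|G|^3+5$, such that
\[
d\Big(\frac1{\sqrt n}\sum_{k=1}^nX_k,\ G\Big)\ge0.06\,n^{-1/4}.
\]
Taking $Y_k=1$, we see that \cite[Theorem~3]{DPZ} cannot hold with a constant
depending only on $A$, which is what its proof would give. The gap is in
\cite[Lemma~6]{DPZ}, where increments of size $|X_kY_k|$ are expanded as though
they had size $|X_kY_k|/\sqrt n$. The invariance principle itself is
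unaffected, as Theorem~\ref{thm:main} shows.

\end{document}
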